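# Similar but Not Identical — Polynomial-Time Federated Discovery of Gaussian Causal Networks from Close, Smoothly Varying Sites

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated causal discovery seeks a network that is shared by sites whose parameters differ. On dense networks, general-purpose methods rely on searches that take exponential time in the worst case. We show that the differences between sites can replace this search. We consider polynomially conditioned linear Gaussian models on $m$ variables, with independent sites whose parameters all vary smoothly at an inverse-polynomial scale. If the covariance matrices of the sites agree up to a factor $K$, we recover the Markov equivalence class of *every* DAG with $\exp(O(\sqrt K\log^2 m))$ sites and time. This is quasi-polynomial for constant $K$, and both costs become polynomial when $K\le 1+m^{-c}$ for a constant $c>0$. Each site needs polynomially many records and sends one differentially private message. We assume no sparsity, no faithfulness margin, and no invariance or independence of mechanisms. Conversely, for $K$ up to order $m^2$, every protocol that sees only approximate averages over sites needs $\exp(\Omega(\sqrt K))$ queries, inverse tolerance, or records per site.

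## 1 INTRODUCTION

Hospitals that measure the same variables often share a causal network, but they share neither its parameters nor their records. Mian et al. (2023) formalized this setting. They proposed to find the network that minimizes the worst regret over all sites, and showed that this criterion is consistent.

Consistency does not say whether the network can be found efficiently. Their method runs Greedy Equivalence Search, which, as they note, has no polynomial worst-case guarantee. Independence tests do not avoid the problem. If the equivalence class has an undirected clique of size $s$, then $2^{\Omega(s)}$ tests are necessary (Franquesa Monés et al., 2026). Adding faithful sites cannot lower this count, because all of them give the same answers.

In this work, we show that a federation can nevertheless be computationally useful. Regard the sites as points in parameter space. A conditional independence is an equation that all these points satisfy. There are exponentially many candidate equations, but if the sites are similar, all of them are close to one moderately sized space of polynomials. A few least-squares fits across sites then reveal whether *some* equation constrains the mechanism of a variable, without finding out which one. A variable whose mechanism is unconstrained can be removed as a sink, and the process repeats.

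We call the resulting method PARALLAX, after the depth information that nearby viewpoints provide. For polynomially conditioned Gaussian models whose parameters vary smoothly at an inverse-polynomial scale, it needs polynomially many sites and steps when the sites are polynomially close. It needs quasi-polynomially many when they agree up to any constant factor. To our knowledge, these are the first such guarantees for arbitrary DAGs that exploit neither invariance, independence, nor a parametric law of the mechanisms. We also prove that the dependence on similarity is optimal for protocols based on averages, up to logarithmic factors in the exponent.

Sec. 2 reviews earlier work and Sec. 3 states the model. Sec. 4 gives the main theorem, Sec. 5 the algorithm, and Sec. 6 its privacy guarantee. Sec. 7 contains the lower bound, and Sec. 8 discusses limitations. All proofs are in the Appendix.

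## 2 RELATED WORK

For a single dataset, large-sample structure learning is NP-hard in general (Chickering et al., 2004). Under faithfulness, the known bounds are exponential in the in-degree (Mokhtarian et al., 2021) or of the form $m^{O(s)}$ (Franquesa Monés et al., 2026). Polynomial time is possible under conditions on the noise variances (Ghoshal and Honorio, 2018; Chen et al., 2019). Our outer loop, which removes sinks using Markov blankets, follows Dor and Tarsi (1992) and Mokhtarian et al. (2021). The latter test a candidate by enumerating subsets of its blanket, and this is the step we replace.

Federated methods use greedy search over regrets (Mian et al., 2023; Baldo and Assaad, 2025) or non-convex optimization (Ng and Zhang, 2022). Guo et al. (2026) survey the area.

Heterogeneity is known to improve *identifiability* when weights are invariant (Rothenhäusler et al., 2015), when mechanisms change independently (Ghassami et al., 2018; Guo et al., 2023), or when different graphs share an order (Chang and Taskin, 2026). Ghassami et al. are closest in spirit, as they also compare regression parameters across domains. We need only that no parameter is nearly determined by the others, and we aim only for the equivalence class. The closest model is that of Thompson et al. (2026), who place independent Gaussian random effects on the edges and prove consistency of a non-convex estimator.

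We borrow several ideas from other areas. Our perturbation model is a form of smoothed analysis (Spielman and Teng, 2004). Arpe and Mossel (2010) showed that several related distributions speed up the learning of juntas. Learning by low-degree approximation goes back to Linial et al. (1993), and Livni et al. (2013) fit polynomials that vanish on data. Our lower bound uses the statistical query model (Kearns, 1998), the parity argument of Blum et al. (1994), and a correction of almost uniform marginals in the spirit of Alon et al. (2003).

## 3 PRELIMINARIES

### 3.1 Notation and Assumptions

For a DAG $G$ on $m\ge2$ variables, let $\mathcal W(G)$ be the set of matrices $W$ with positive diagonal such that $W_{ja}=0$ unless $a=j$ or $a\to j$. The remaining entries are the *coordinates* of $W$. The equations $WX=U$, with $U\sim\mathcal N(0,I)$, define a linear Gaussian model with precision $\Theta=W^\top W$ and covariance $\Sigma=\Theta^{-1}$. Row $j$ of $W$ is the *mechanism* of variable $j$.

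There are $d$ sites. Site $i$ has parameters $W^{(i)}\in\mathcal W(G^*)$ and holds $n$ i.i.d. records from $\mathcal N(0,\Sigma^{(i)})$. Sites are independent, but need not be identically distributed.

**Definition 1.** A random vector is *$\sigma$-smooth* if it has a density, and shifting any one coordinate by $u$ changes this density by at most $|u|/\sigma$ in $L^1$.

We make three assumptions.

- **(A1) Conditioning.** The singular values of every $W^{(i)}$ lie in $[1/\kappa,\kappa]$.
- **(A2) Variation.** The coordinate vector of every $W^{(i)}$ is $\sigma$-smooth.
- **(A3) Similarity.** There is a fixed, unknown $\Sigma_0$ with $\Sigma_0\preceq\Sigma^{(i)}\preceq K\Sigma_0$ for all $i$.

For example, (A2) holds if an adversary picks the parameters of each site and every coordinate is then perturbed independently and uniformly in $[-\sigma,\sigma]$. Assumption (A2) allows strongly dependent mechanisms. It implies faithfulness almost surely, but we assume no lower bound on partial correlations.

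The bounds $\kappa\ge2$, $\sigma\le1$ and $K$ are known, and we write $\Lambda=m\kappa/\sigma$. Since (A1) implies (A3) with $K=\kappa^4$, and since $K$ can be enlarged, we take $1+1/\Lambda\le K\le\kappa^4$. Constants are absolute unless stated otherwise. Time counts arithmetic operations.

### 3.2 Equivalent Networks

We write $G\sim G'$ for Markov equivalence, which means equal skeletons and v-structures. If $G'\sim G^*$, each $W\in\mathcal W(G^*)$ has a unique counterpart $W'\in\mathcal W(G')$ with the same precision matrix. It is the Cholesky factor in a topological order of $G'$.

An edge $a\to b$ is *covered* if $\mathrm{Pa}(b)=\mathrm{Pa}(a)\cup\{a\}$. Reversing a covered edge gives an equivalent DAG (Chickering, 1995).

A set $A$ is *ancestral* if it contains the parents of its members. The *blanket* of $v$ in $A$ is its neighborhood in the moral graph of $G[A]$. Separation in this moral graph implies d-separation (Lauritzen, 1996).

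### 3.3 Polynomial Approximation of Inverses

Define
$$\gamma(K)=\log\frac{\sqrt K+1}{\sqrt K-1}=2\operatorname{arsinh}\frac1{\sqrt{K-1}} .$$
For $K'>1$, the Chebyshev construction gives a polynomial $p$ of degree $D$ with $|1-yp(y)|\le2e^{-\gamma(K')D}$ on $[1,K']$. All roots of $1-yp(y)$ lie in this interval (Saad, 2003).

Fix $M_0\succ0$ and put $P(M)=M_0^{-1/2}\,p(M_0^{-1/2}MM_0^{-1/2})\,M_0^{-1/2}$. Its entries are polynomials of degree at most $D$ in the entries of $M$. The spectral theorem gives, in operator norm,
$$\|P(M)-M^{-1}\|\le2e^{-\gamma(K')D}\,\|M^{-1}\|\qquad\text{whenever }M_0\preceq M\preceq K'M_0.\tag{1}$$

## 4 PREDICTION-BASED FEDERATED CAUSAL DISCOVERY

**Problem Statement.** *Under (A1)–(A3), efficiently find $\widehat G\sim G^*$ from one private message per site.*

We build $\widehat G$ by removing one variable at a time. The first lemma says what can prevent a removal. It is a variant of the removability criteria cited in Sec. 2.

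**Lemma 1.** *Let $A$ be ancestral in $G'\sim G^*$. Let $v\in A$ have blanket $B$ in $A$, and put $F=B\cup\{v\}$. Then at least one of the following holds.*

1. *Reversing edges inside $A$ yields an equivalent DAG in which $v$ has parents $B$ and no children in $A$.*
2. *For some $R\subseteq B$, two distinct $a,b\in F\setminus R$ are d-separated by the other elements of $F\setminus R$.*

To detect the second case without enumerating $R$, we describe the law of $X_F$ by
$$\Omega=(\Sigma_{BB})^{-1},\qquad w=\frac{(\Sigma_{FF})^{-1}e_v}{\sqrt{\big((\Sigma_{FF})^{-1}\big)_{vv}}}.\tag{2}$$
The vector $w$ is the mechanism that $v$ would have if its parents were $B$.

**Lemma 2.** *In the second case of Lemma 1, put $J=\{a,b\}\setminus\{v\}$ and $\alpha_j=\Omega_{jR}\Omega_{RR}^{-1}w_R$. Then $f(\Omega,w)=0$ at every site, where*
$$f=\begin{cases}w_j-\alpha_j&\text{if }J=\{j\},\\[2pt](w_a-\alpha_a)(w_b-\alpha_b)+\big(\Omega_{ab}-\Omega_{aR}\Omega_{RR}^{-1}\Omega_{Rb}\big)\big(1+w_R^\top\Omega_{RR}^{-1}w_R\big)&\text{if }J=\{a,b\}.\end{cases}\tag{3}$$

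The only non-polynomial term in (3) is $\Omega_{RR}^{-1}$. Whatever $R$ is, (A3) lets us approximate this term by (1). The degree we need is
$$D=\left\lceil\frac{c_4\log\Lambda}{\gamma(K)}\right\rceil,$$
where $c_4$ is a sufficiently large constant.

### 4.1 Efficient Recovery

**Theorem 3.** *Let $G^*$ be any DAG, let (A1)–(A3) hold, and let $0<\epsilon\le1$ and $0<\beta\le1/2$. There is a constant $C$ such that, if*
$$d\ge m^{CD}\log(1/\beta)\qquad\text{and}\qquad n\ge\Lambda^{C}\epsilon^{-1}\log^2(dn/\beta),$$
*then* PARALLAX *returns $\widehat G\sim G^*$ with probability at least $1-\beta$. It runs in time polynomial in $d$ and $n$. Each site sends one $\epsilon$-differentially private message.*

**Corollary 4.** *Fix $\epsilon$ and $\beta$. Then $\mathrm{poly}(\Lambda)$ records per site suffice in each of the following cases.*

1. *If (A1)–(A3) hold with $K\le1+\Lambda^{-c}$ for a fixed $c\in(0,1]$, then $m^{O(1/c)}$ sites and $\Lambda^{O(1/c)}$ time suffice.*
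2. *Let $W_0\in\mathcal W(G^*)$ be arbitrary with singular values in $[2/\kappa,\kappa/2]$. Let each site perturb its coordinates independently and uniformly in $[-\sigma,\sigma]$, where $\sigma\le(m\kappa)^{-3}$. Then $m^{O(1)}$ sites and $\Lambda^{O(1)}$ time suffice.*
3. *If (A1)–(A3) hold with any $K$, then $m^{O(\sqrt K\log\Lambda)}$ sites and time suffice.*

For constant $\kappa$ and inverse-polynomial $\sigma$, the third case is quasi-polynomial with no separate similarity assumption.

## 5 ALGORITHM

The algorithm uses a threshold $t=\Lambda^{-c_1}$, a dither width $\omega=\Lambda^{-c_2}$, and an accuracy $\eta=\Lambda^{-c_3}$. The constants $c_1,c_2,c_3,c_4$ are chosen sufficiently large, in this order.

Each site reports an estimate $\widehat\Sigma^{(i)}$, as described in Sec. 6. To test a pair $(v,B)$, the server computes (2) from every report. It adds independent uniform noise from $[-\omega,\omega]$ to each entry of $w$ and, symmetrically, of $\Omega$. This *dither* is drawn once per site and pair. It stops the regression from exploiting the structure of the estimation error.

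For $J\subseteq B$ with $|J|\in\{1,2\}$, let $\mathcal F_J$ consist of all functions
$$w_j+g_0\quad\text{if }J=\{j\},\qquad\qquad w_aw_b+g_1w_a+g_2w_b+g_0\quad\text{if }J=\{a,b\}.$$
Here $g_0,g_1,g_2$ are polynomials of degree at most $2D+4$ in the entries of $\Omega$ and $w_{B\setminus J}$. Thus $\mathcal F_J$ is an affine space of dimension at most $N=3(m^2+1)^{2D+4}$.

The pair $(v,B)$ *passes* if, for every such $J$, the dithered values satisfy
$$\min_{f\in\mathcal F_J}\ \frac1d\sum_{i=1}^d f\big(\widetilde\Omega^{(i)},\widetilde w^{(i)}\big)^2>\frac{t^2}4.\tag{4}$$
The minimization is an ordinary least-squares problem.

> **Algorithm 1: PARALLAX**
>
> **Input:** reports $\widehat\Sigma^{(1)},\dots,\widehat\Sigma^{(d)}$. **Output:** a DAG $\widehat G$.
>
> 1. Set $A\leftarrow\{1,\dots,m\}$.
> 2. For each $v\in A$, set $B_v\leftarrow\{a\in A\setminus\{v\}:\max_i|((\widehat\Sigma^{(i)}_{AA})^{-1})_{va}|>t/2\}$.
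> 3. Choose $v\in A$ such that $(v,B_v)$ passes. If there is none, report failure.
> 4. Give $v$ the parents $B_v$ in $\widehat G$, and remove $v$ from $A$.
> 5. If $A$ is empty, return $\widehat G$. Otherwise go to step 2.

The algorithm solves at most $m^4$ least-squares problems and never enumerates conditioning sets.

## 6 PRIVACY OF A SINGLE REPORT

Each site clips all values to $[-b_0,b_0]$, where $b_0^2=2\kappa^2\log(20dnm/\beta)$, and computes its empirical second-moment matrix. It adds independent Laplace noise of scale $2b_0^2m^2/(n\epsilon)$ to the upper triangle and mirrors the result. If this matrix is not positive definite, it reports the identity.

**Proposition 5.** *The report is $\epsilon$-differentially private with respect to replacing one record, for all datasets. Under the conditions of Theorem 3, each site satisfies $\|\widehat\Sigma^{(i)}-\Sigma^{(i)}\|\le\eta$ with probability at least $1-\beta/(3d)$.*

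The report can also be expressed through regrets. Mian et al. (2023) suggest letting the server propose parameters along with a graph. The Gaussian log-likelihood regret of a proposed precision matrix is affine in $\widehat\Sigma^{(i)}$, up to a site-specific constant. Hence $m(m+1)/2+1$ such regrets determine the report.

## 7 LIMITS FOR DISSIMILAR SITES

The cost in Theorem 3 grows with $K$. This is not for lack of information: enumerating $R$ in (3) succeeds with $O(m+\log(1/\beta))$ sites for every $K$, in exponential time (Appendix A.3). We now show that protocols based on averages cannot avoid the growth.

Suppose the sites are i.i.d. An *averaging query* is any measurable function $\phi$ from one site's dataset to $[-1,1]$. It is answered by an arbitrary number within $\tau$ of $\mathbb E\phi$. Queries may be adaptive and randomized, and neither the sites nor the server are computationally bounded. This is the statistical query model, with a whole site as one sample.

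**Theorem 6.**

1. *For all $\ell\ge3$ and $m\ge4\ell+2$, there are $2^\ell$ pairwise non-equivalent DAGs, each with a site distribution satisfying (A1)–(A3) for $K=20\ell^2$, $\kappa=2\ell$ and $\sigma=\ell^{-O(1)}$, such that the following holds. If a protocol makes $Q$ averaging queries of tolerance $\tau$ and recovers each equivalence class with probability at least $1/2$, then*
$$Qn/\tau^2=\Omega\big(2^{\ell/2}/\ell^4\big).$$
2. *Under (A1)–(A3) with $n\ge\Lambda^C$, the equivalence class of every DAG can be recovered from $m^{O(D)}$ averaging queries of tolerance $\Lambda^{-O(D)}$.*

For $\Lambda$ a sufficiently large polynomial in $m$ and $K$ up to order $m^2$, the optimal cost $Qn/\tau^2$ therefore lies between $\exp(\Omega(\sqrt K))$ and $\exp(O(\sqrt K\log^2m))$.

The hard models contain a chain of $\ell$ stages, each with two rotations. The graph selects one rotation per stage, and a missing edge forces the selected angles to sum to almost zero. This is a continuous parity. The main difficulty is that (A2) requires noise in every direction, and this noise can bypass the chain and leak the selection. We cancel all low-order leaks exactly.

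## 8 DISCUSSION AND CONCLUSION

Variation between sites can make dense Gaussian networks tractable. Under conditioning and smoothness, small variation gives polynomial time and bounded variation gives quasi-polynomial time. Large variation can hide the graph from all efficient protocols based on averages.

These are complexity results. We have not optimized the exponents, which are large, and we report no experiments. Assumption (A2) requires every coordinate to vary, including the noise scales, so it excludes exactly invariant mechanisms. Our lower bound applies to averaging protocols, not to all algorithms. It remains open whether constant $K$ permits polynomial time, and whether the method extends to nonlinear mechanisms.

# Appendix

## A PROOFS AND FORMAL RESULTS

### A.1 Obstructions to Removal

**Proof of Lemma 1.** Fix a topological order of $G'$. Call $u\in F$ *full* if its parents are exactly the earlier elements of $F$.

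Suppose that $v$ and all later elements of $F$ are full. The edge from $v$ to the next element of $F$, if there is one, is then covered. After reversing it, the edge from $v$ to the following element is covered, and so on. At the end, $v$ has parents $B$. All its children in $A$ belonged to $B$, so none remain. This is the first case.

Otherwise, let $u\in F$ be a non-full element that equals or follows $v$. Let $R$ consist of the elements of $F$ after $u$.

If $u$ is $v$ or a child of $v$, then $\mathrm{Pa}(u)\subseteq F$. Hence some earlier $b\in F$ is not a parent of $u$. The set $F\setminus(R\cup\{u,b\})$ contains $\mathrm{Pa}(u)$ and no descendant of $u$, so it d-separates $u$ from $b$.

In the remaining case, $u$ and $v$ are non-adjacent. The set $A'$ of elements of $A$ up to and including $u$ is ancestral, and $u$ has no child in it. The blanket of $v$ in $A'$ is therefore contained in $F\setminus(R\cup\{u,v\})$. This set d-separates $u$ from $v$. ∎

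**Proof of Lemma 2.** Pad $\Omega$ with a zero row and column for $v$. Block inversion gives $(\Sigma_{FF})^{-1}=\Omega+ww^\top$.

Put $H=F\setminus R$. The precision of $X_H$ is the quadratic form obtained by minimizing $y^\top\Omega y+(w^\top y)^2$ over $y_R$. Substituting $y_R=z-\Omega_{RR}^{-1}\Omega_{RH}y_H$ and minimizing over $z$ gives
$$(\Sigma_{HH})^{-1}=\Omega_{HH}-\Omega_{HR}\Omega_{RR}^{-1}\Omega_{RH}+\frac{(w_H-\alpha_H)(w_H-\alpha_H)^\top}{1+w_R^\top\Omega_{RR}^{-1}w_R}.$$
By d-separation, its $(a,b)$ entry vanishes. If $v\notin\{a,b\}$, this is the second line of (3). Otherwise it is the first line, because row $v$ of $\Omega$ is zero and $w_v>0$. ∎

### A.2 Consequences of Smoothness

A $C^1$ density $p$ is $\sigma$-smooth exactly when $\int|\partial_ep|\le1/\sigma$ for every coordinate $e$. Mollification preserves smoothness and converges in $L^1$. In the next two lemmas we may therefore assume that the density is $C^1$.

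**Lemma 7.** *Let $Y\in\mathbb R^k$ be $\sigma$-smooth, with $\sigma\le1$. Let $\Psi$ be a $C^2$ diffeomorphism on an open neighborhood of the compact support of $Y$. If the first and second partial derivatives of $\Psi$ and $\Psi^{-1}$ are bounded by $L\ge1$, then $\Psi(Y)$ is $\sigma/(2k^2L^2)$-smooth.*

*In particular, under (A1) and (A2), the counterpart $W'$ of a site's parameters in any $G'\sim G^*$ is $\sigma'$-smooth, where $\sigma'=\Lambda^{-O(1)}$.*

*Proof.* The new density is $p'=(p\circ\Psi^{-1})\,|\det \nabla\Psi^{-1}|$. The product rule and Jacobi's formula give $\int|\partial_ep'|\le kL/\sigma+k^2L^2$.

For the second claim, differentiate $W'^\top W'=W^\top W$ to get
$$\mathrm dW'=\mathcal L\big(W'^{-\top}(\mathrm dW^\top W+W^\top \mathrm dW)W'^{-1}\big)\,W'.$$
Here $\mathcal L$ keeps the triangular part in the order of $G'$ and halves the diagonal. The matrices $W$ and $W'$ have the same singular values. Where these lie in $(1/(2\kappa),2\kappa)$, this formula and its derivative are bounded by $(m\kappa)^{O(1)}$. The inverse map has the same form. ∎

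**Lemma 8.** *Let $x,y$ be distinct coordinates of a compactly supported $\sigma'$-smooth vector, and let $z$ collect the others. For all measurable functions $g,g_0,g_1,g_2$ and all $u,t>0$,*
$$\Pr\big(|x+g(y,z)|\le u\big)\le \frac u{\sigma'},\qquad\Pr\big(|xy+g_1(z)x+g_2(z)y+g_0(z)|\le t\big)\le\frac{2\sqrt t}{\sigma'}.$$

*Proof.* For fixed $(y,z)$ we have $\sup_xp\le\frac12\int|\partial_xp|\,dx$. Integrating over an interval of length $2u$, and then over $(y,z)$, gives the first bound.

The second event implies that either $|y+g_1(z)|\le\sqrt t$, or $x$ is within $\sqrt t$ of a function of $(y,z)$. Apply the first bound to each. ∎

We fix $c_1$ so that $t\le(\sigma'/20)^2$. With $u=t$, both probabilities are then at most $1/10$.

### A.3 Guarantees for the Algorithm

**Proof of Proposition 5.** Replacing a record changes each of at most $m^2$ entries by at most $2b_0^2/n$. Privacy follows from the Laplace mechanism and post-processing (Dwork et al., 2006).

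At a given site, each of the following fails with probability at most $\beta/(10d)$:

- No value is clipped.
- The unclipped sample covariance has error $O\big(\kappa^2\sqrt{(m+\log(d/\beta))/n}\big)$ (Vershynin, 2018).
- Every noise entry is at most its scale times $\log(10dm^2/\beta)$ in absolute value.

For large $C$, the total error is then at most $\eta$. ∎

**Proof of Theorem 3.** Call a report *accurate* if its error is at most $\eta$. With probability at least $1-\beta/3$, all reports are accurate. An accurate report gives the quantities in (2), and the inverses of all principal submatrices, with error $\Lambda^{O(1)}\eta$. We regard the dithers for all pairs $(v,B)$ as drawn in advance.

*Step 1: the blankets are correct.* Let $A$ be ancestral in $G'\sim G^*$. Then
$$\big((\Sigma_{AA})^{-1}\big)_{va}=\sum_{j\in A}W'_{jv}W'_{ja}.$$
If $a$ is outside the blanket of $v$, the sum is zero. Otherwise one summand is a product of two distinct coordinates that occur in no other summand. By Lemmas 7 and 8, the sum then exceeds $t$ in absolute value at some site, except with probability $10^{-d}$.

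A union bound over at most $2^mm^2$ triples $(A,v,a)$ costs at most $\beta/3$. Outside this event, accurate reports yield the correct blankets for every such $A$.

*Step 2: obstructed variables fail.* Suppose that all reports are accurate and the second case of Lemma 1 holds. Take $f$ from Lemma 2. For large $c_3$, every dithered entry is within $2\omega$ of its true value. The gradient of $f$ is bounded by $\Lambda^{O(1)}$ on this neighborhood. Hence $|f(\widetilde\Omega,\widetilde w)|\le\Lambda^{O(1)}\omega$ at every site.

Put $\Omega_0=(K\Sigma_{0,BB})^{-1}$. By (A3), $\Omega_0\preceq\Omega\preceq K\Omega_0$. Also $(1-\delta)\Omega\preceq\widetilde\Omega\preceq(1+\delta)\Omega$, where $\delta=2m\kappa^2\omega\le1/(8\Lambda)$. Since $K\ge1+1/\Lambda$, the matrix $M_0=(1-\delta)\Omega_{0,RR}$ satisfies
$$M_0\preceq\widetilde\Omega_{RR}\preceq(2K-1)M_0\qquad\text{at every site.}$$

Replace each inverse in $f$ by the polynomial $P$ from (1), with $K'=2K-1$. The result $f_P$ belongs to $\mathcal F_J$, because $R\cap J=\emptyset$. Concavity of $\operatorname{arsinh}$ gives $\gamma(2K-1)\ge\gamma(K)/\sqrt2$. Thus, at every site,
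$$|f_P(\widetilde\Omega,\widetilde w)|\le\Lambda^{O(1)}\big(\omega+e^{-\gamma(K)D/\sqrt2}\big)\le t/2$$
for large $c_2$ and $c_4$. So (4) fails.

*Step 3: true parent sets pass.* Suppose $B=\mathrm{Pa}(v)$ in some $G'\sim G^*$. Then $w$ is row $v$ of $W'$, and $\Omega$ depends only on the other rows. Fix $J$ and $f\in\mathcal F_J$.

First add the dither to the *true* $(\Omega,w)$. Conditionally on the dither, $f$ has one of the forms in Lemma 8. Hence $|f|\le t$ has probability at most $1/10$.

Now compare with the dithered report. Given the parameters and an accurate report, the two dithered vectors are uniform on translated cubes. Their total variation distance is at most $\Lambda^{O(1)}\eta/\omega\le1/10$. A report is inaccurate with probability at most $1/10$. At every site, therefore,
$$\Pr\big(|f(\widetilde\Omega,\widetilde w)|\le t\ \text{ or the report is inaccurate}\big)\le3/10.\tag{5}$$

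The sets $\{|f|\le t\}$, for $f\in\mathcal F_J$, are intersections of two halfspaces in a feature space of dimension at most $N+1$. Their VC dimension is $O(N)$. By the VC inequality (Vershynin, 2018) and bounded differences, $d=\Omega(N+\log(1/\beta'))$ independent samples put all empirical frequencies within $1/5$ of their means, with probability $1-\beta'$. The symmetrization proof does not require identical distributions.

Take $\beta'=\beta/(3\cdot2^mm^3)$ and a union bound over $(v,B,J)$. With probability at least $1-\beta/3$, every relevant $f$ has $|f|>t$ at half of the sites or more. Then (4) holds.

*Step 4: induction.* Assume the good events above. We maintain a DAG $G'\sim G^*$ in which $A$ is ancestral and each removed variable has its assigned parents. Initially $G'=G^*$.

By Step 1, the sets $B_v$ are the true blankets. A sink of $G'[A]$ passes by Step 3, so the algorithm does not fail. By Step 2, the chosen $v$ falls under the first case of Lemma 1. The reversals in that case leave all parent sets outside $A$ unchanged, and they make $A\setminus\{v\}$ ancestral. The invariant persists, and at the end $\widehat G=G'$.

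Privacy is Proposition 5. The time bound follows because $N\le d$. ∎

**Proof of Corollary 4.** The first and third cases follow from $\gamma(K)\ge\log\frac1{K-1}$ and $\gamma(K)\ge2/\sqrt K$, respectively. The required $n$ is polynomial because $K\le\kappa^4$.

In the second case, $W=(I+\Delta)W_0$ with $\|\Delta\|\le u:=m\kappa\sigma/2\le1/32$. Assumptions (A1) and (A2) hold, and (A3) holds with
$$K=\Big(\frac{1+u}{1-u}\Big)^2\le1+5u\le1+\Lambda^{-1/4}.$$
So the first case applies. ∎

**The exhaustive variant.** Reject $(v,B)$ when one of the functions (3) has absolute value at most $t/2$ at all dithered reports. Step 2 still applies. Bound (5) also still holds, because Lemma 8 allows measurable coefficients. There are at most $4^mm^3$ choices of $(v,B,R,J)$, so $d=O(m+\log(1/\beta))$ sites suffice.

### A.4 Proof of Theorem 6, Part 1

It suffices to take $m=4\ell+2$. Further variables can be isolated, with independent $W_{jj}$ uniform on $[1,2]$. Integrals over angles use the uniform probability measure.

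*Step 1: a chain of rotations.* The variables are two reals $x_a,x_b$ and $2\ell$ pairs of reals. We write the pairs as complex numbers $z_{l,s}$, for $1\le l\le\ell$ and $s\in\{0,1\}$. Given angles $\theta=(\theta_{l,s})$, put
$$\mathrm{in}_l=z_{l,0}+z_{l,1},\qquad\mathrm{out}_l=e^{\mathrm i\theta_{l,0}}z_{l,0}+e^{\mathrm i\theta_{l,1}}z_{l,1},\qquad\mathrm{out}_0=x_a,\qquad\mathrm{in}_{\ell+1}=\mathrm ix_b.$$
Define a real symmetric matrix $\Theta_0(\theta)$ by
$$x^\top\Theta_0(\theta)\,x=\sum_{l=0}^{\ell}|\mathrm{in}_{l+1}-\mathrm{out}_l|^2+\ell^{-2}\|x\|^2.$$
Its eigenvalues lie in $[\ell^{-2},9]$.

For $r\in\{0,1\}^\ell$, let $R$ consist of the *selected* pairs $z_{l,r_l}$. Order the variables with the unselected pairs first, then $a,b$, then $R$. Let $G_r$ be the complete DAG in this order, with the edge $a\to b$ removed. These DAGs have different v-structures. A precision matrix $\Theta$ is Markov to $G_r$ exactly when
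$$s_r(\Theta):=\Theta_{ab}-\Theta_{aR}\Theta_{RR}^{-1}\Theta_{Rb}=0.$$

Write $\vartheta_l=\theta_{l,r_l}$ and $S=\sum_l\vartheta_l$. Set the unselected pairs to zero and substitute $z_{l,r_l}=e^{\mathrm i(\vartheta_1+\dots+\vartheta_{l-1})}y_l$. The quadratic form becomes
$$|y_1-x_a|^2+\sum_{l<\ell}|y_{l+1}-y_l|^2+|\mathrm ie^{-\mathrm iS}x_b-y_\ell|^2+\ell^{-2}\big(\|y\|^2+x_a^2+x_b^2\big).$$
Its $y$-block is the tridiagonal matrix $L$ with diagonal $2+\ell^{-2}$ and off-diagonal $-1$. Minimizing over $y$ gives
$$s_r(\Theta_0)=-T\sin S,\qquad T=(L^{-1})_{1\ell}=\frac{\sinh\varphi}{\sinh((\ell+1)\varphi)},$$
where $2\cosh\varphi=2+\ell^{-2}$. Since $\varphi\le1/\ell$, we have $1/(4\ell)\le T\le1$.

*Step 2: adding noise.* For functions of $\vartheta$, consider the Fourier norm
$$\|f\|_*=\sum_{\xi\in\mathbb Z^\ell}|\hat f(\xi)|\,e^{4\|\xi\|_\infty},$$
which is submultiplicative. Each $2\times2$ block of $(\Theta_{0,RR})^{-1}$ is an entry of $L^{-1}$ times a rotation by plus or minus a sum of consecutive angles. Its entries therefore have norm $O(\ell^2)$. The entries of $\Theta_0$ on $R\cup\{a,b\}$ have norm $O(1)$.

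Let $E$ be a complex symmetric matrix with entries of modulus at most $\rho=\ell^{-C_0}$. For large $C_0$, the Neumann series for $(\Theta_{0,RR}+E_{RR})^{-1}$ converges in this norm. Thus
$$s_r(\Theta_0+E)=-T\sin S+g(\vartheta,E),\qquad\|g\|_*\le\rho\,\ell^{O(1)},$$
where the last exponent does not depend on $C_0$. The function $g-E_{ab}$ does not depend on $E_{ab}$.

Choose $C_0$ so that $\|g/T\|_*\le1/4$, and define $h=\arcsin(g/T)$ by its power series. Then $h$ is holomorphic in $E$, $\|h\|_*\le1$, and $|\partial h/\partial\vartheta_1|\le1/2$. For real $E$,
$$S\equiv h(\vartheta,E)\pmod{2\pi}\quad\Longrightarrow\quad s_r(\Theta_0+E)=0.\tag{6}$$
The map $\vartheta_1\mapsto S-h$ is a diffeomorphism of the circle. Each level set of $S-h$ is therefore a graph over $(\vartheta_2,\dots,\vartheta_\ell)$.

*Step 3: cancelling the leaks.*

**Lemma 9.** *There is a function $\psi(\vartheta,E)$, continuous in $\vartheta$ and holomorphic in $E$, with $|\psi-1|\le1/8$ and the following property. For real $E$, let $\pi_E$ be the measure on $\{S\equiv h\}$ with density $\psi/(1-\partial_1h)$ in $(\vartheta_2,\dots,\vartheta_\ell)$. Then $\pi_E$ is a probability measure under which any fewer than $\ell/2$ angles are independent and uniform.*

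*Proof.* Call a frequency *light* if it has fewer than $\ell/2$ nonzero coordinates, and let $\Pi$ be the projection onto light frequencies. Consider the Banach space of functions with only light frequencies and norm $\|\psi\|_\circ=\sum_\xi|\hat\psi(\xi)|$. On it, define
$$\mathcal T\psi=\sum_{k\ne0}\Pi\big[\psi\,e^{\mathrm ikS}e^{-\mathrm ikh}\big].$$

Suppose $\xi$ and $\xi+k\mathbf 1+\zeta$ are both light. Some coordinate vanishes in both, so $\|\zeta\|_\infty\ge|k|$. Only these frequencies $\zeta$ of $e^{-\mathrm ikh}$ contribute to the $k$-th term. The absolute values of their coefficients sum to at most
$$e^{-4|k|}\,\|e^{-\mathrm ikh}\|_*\le e^{-3|k|}.$$
Hence $\|\mathcal T\|\le2/(e^3-1)<1/9$.

Put $\psi=(I+\mathcal T)^{-1}1$. Its Neumann series shows that $\|\psi-1\|_\circ\le1/8$ and that $\psi$ is holomorphic in $E$. For real $E$, the operator $\mathcal T$ commutes with complex conjugation, so $\psi$ is real and positive.

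Fix a light $\xi$. Let $\chi(u)$ be the integral of $e^{-\mathrm i\xi\cdot\vartheta}$ over $\{S-h\equiv u\}$ against the density $\psi/(1-\partial_1h)$. The function $\chi$ is continuous, and a change of variables gives
$$\int\chi(u)e^{\mathrm iku}\,du=\int e^{-\mathrm i\xi\cdot\vartheta}\,\psi\,e^{\mathrm ik(S-h)}\,d\vartheta.$$
These coefficients are absolutely summable by the bound above, so their sum is $\chi(0)$. Their sum is also the coefficient of $(I+\mathcal T)\psi=1$ at $\xi$. Thus $\pi_E$ has the same light Fourier coefficients as the uniform distribution. ∎

*Step 4: the site distributions.* Draw the upper-triangular entries of $E$ independently from a $C^1$ density on $\mathbb R$, supported in $[-\rho/2,\rho/2]$, whose derivative has $L^1$ norm $O(1/\rho)$. Call their joint density $p_0$. Then draw $\vartheta\sim\pi_E$, and draw the unselected angles independently and uniformly. Let $\mu_r$ be the law of $\Theta=\Theta_0(\theta)+E$.

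By (6), this matrix is Markov to $G_r$. Its eigenvalues lie in $[1/(2\ell^2),10]$. This gives (A1) with $\kappa=2\ell$ and (A3) with $K=20\ell^2$.

To verify (A2), let $E_-$ collect the entries other than $E_{ab}$. Solve $S\equiv h$ for $E_{ab}$ instead of $\vartheta_1$. The solution is $E^*=T\sin S-(g-E_{ab})$, and there $\partial h/\partial E_{ab}=1/(T\cos S)$. Representing $S$ in $(-\pi,\pi]$, the pair $(\theta,E_-)$ therefore has density
$$p=2\pi T\cos S\cdot\mathbf 1\{|S|<\pi/2\}\cdot p_0(E^*,E_-)\,\psi(\vartheta,E^*,E_-).$$

On the support, Cauchy's estimates bound the derivatives of $\psi$ and $E^*$ with respect to entries of $E$ by $\ell^{O(1)}$. Differentiate $p$ in a coordinate $e$ of $E_-$, and change variables back. Since $\pi_E$ has total mass one and $\psi\ge7/8$,
$$\int|\partial_ep|\le\ell^{O(1)}\Big(1+\max_{e'}\int|\partial_{e'}p_0|\Big)=\ell^{O(1)}.$$

For fixed $\theta$, the entries of $\Theta$ other than $\Theta_{ab}$ are a translate of $E_-$. They are therefore $\ell^{-O(1)}$-smooth. They determine $\Theta_{ab}$ through $s_r=0$, and then $W$ through the Cholesky factorization. This map and its inverse have first and second derivatives bounded by $\ell^{O(1)}$, by the formula in the proof of Lemma 7. That lemma now gives (A2).

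*Step 5: one query reveals little.* Let $\nu$ be the law of $\Theta_0(\theta)+E$ when all angles are uniform and independent of $E$. It does not depend on $r$.

For a query $\phi$, let $\Phi(\theta,E)$ be its expectation over $n$ records with precision $\Theta=\Theta_0(\theta)+E$. Cauchy–Schwarz with the Gaussian score gives
$$|\partial\Phi/\partial\theta_{l,s}|\le\sqrt{n/2}\;\|\Theta^{-1}\|\;\|\partial\Theta_0/\partial\theta_{l,s}\|_F=O(\sqrt n\,\ell^2).$$

Fix $E$ and write $\Phi=\sum_I\Phi_I$, where $\Phi_I$ collects the frequencies whose support is exactly the set $I$ of angles. Each $\Phi_I$ is a finite combination of partial averages of $\Phi$, so it is $C^1$.

Under $\mu_r$, given $E$, a term with $I\ne\emptyset$ has mean zero if $I$ contains an unselected angle. By Lemma 9, it also has mean zero if $|I|<\ell/2$. Let $\Phi^r$ be the sum of the remaining terms with $I\neq\emptyset$. The conditional means of $\Phi$ under $\mu_r$ and $\nu$ differ by $\int\Phi^r\,d\pi_E$.

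The density in Lemma 9 is at most $9/4$. On the circle, $\sup|f|\le\int(|f|+2\pi|f'|)$. Hence
$$\Big|\int\Phi^r\,d\pi_E\Big|^2=O\big(\|\Phi^r\|_2^2+\|\partial\Phi^r/\partial\theta_{1,r_1}\|_2^2\big).$$
A set $I$ with $|I|\ge\ell/2$ is entirely selected for at most a fraction $2^{-\ell/2}$ of all $r$. Parseval's identity, followed by Jensen's inequality over $E$, yields
$$2^{-\ell}\sum_r\big(\mathbb E_{\mu_r}\phi-\mathbb E_\nu\phi\big)^2=O\big(n\ell^42^{-\ell/2}\big).\tag{7}$$

*Step 6: adaptive queries.* Answer each query by $\mathbb E_\nu\phi$ whenever the tolerance allows it. Fix the protocol's random choices and consider the run in which all answers are of this form. By (7) and Markov's inequality, this run is valid for all but a fraction $O(Qn\ell^42^{-\ell/2}/\tau^2)$ of the $r$. Its output is correct for at most one $r$. The average success probability is thus at most
$$2^{-\ell}+O\big(Qn\ell^42^{-\ell/2}/\tau^2\big),$$
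which proves the claim. ∎

### A.5 Proof of Theorem 6, Part 2

Run Algorithm 1 with sample covariances as reports, and replace site averages by queries. Each query takes the expectation over the dither. Reports with eigenvalues outside $[\kappa^{-2}/2,2\kappa^2]$ contribute zero, so every feature is bounded by $\Lambda^{O(D)}$.

Since $D=O(\kappa^2\log\Lambda)$, for any constant $C'$ there is a $C$ such that $n\ge\Lambda^C$ makes a report inaccurate with probability at most $\Lambda^{-C'D}$.

For the blankets, query the probability that the relevant entry exceeds $t/2$ in absolute value. It is at least $0.8$ for members of the blanket and at most $0.1$ otherwise.

For the test (4), recall that the roots of $1-yp(y)$ are at least $1$. The coefficients of $p$ therefore have absolute sum at most $2^{D+1}$. Also $\|M_0^{-1}\|\le2K\kappa^2$. The coefficients of $f_P$ thus lie in an $\ell_1$ ball of radius $\Lambda^{O(D)}$. Restrict the minimization to this ball.

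By (5), the population minimum is at least $0.7t^2$ for a true parent set. By Step 2 of the proof of Theorem 3, it is at most $0.3t^2$ for an obstructed variable, for some $J$ and large $C'$. The objective is a quadratic form whose coefficients are $m^{O(D)}$ expectations. After rescaling, tolerance $\Lambda^{-O(D)}$ determines it within $0.1t^2$ on the whole ball. The threshold $t^2/2$ therefore separates the two cases, and the induction in the proof of Theorem 3 applies unchanged. ∎
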